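# INVARIANCE OF DOMAIN FOR POTENTIAL OPERATORS AND A LIPSCHITZIAN INVERSE MAPPING THEOREM IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

We show that Brouwer's theorem on invariance of domain holds in every real Hilbert space for locally Lipschitzian gradient mappings: such a mapping is a local homeomorphism exactly when it is one-to-one and proper on small closed balls. No monotonicity, Fredholm structure, or second derivative is assumed. For multifunctions whose graphs are "kernel inverting" images of the graphs of such gradients, we deduce that a uniform kernel condition alone characterizes the existence of a Lipschitzian localization. This applies to the inverse subdifferentials of prox-regular, subdifferentially continuous functions, and it yields a characterization of Lipschitzian stability for Karush-Kuhn-Tucker pairs of smooth programs with convex constraint sets in Hilbert space. A variant of the argument shows that an expanding gradient mapping of a Hilbert space is onto whenever it is locally Hölder continuous with exponent greater than 1/2, which answers a question of Nirenberg for this class.

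*Key words.* Invariance of domain, potential operator, strict derivative, kernel inverting matrix, hypomonotonicity, gap function, sensitivity analysis.

**1. Introduction.** A multifunction $S:H\rightrightarrows H$ on a real Hilbert space $H$ assigns a subset $S(x)$ of $H$ to each point $x$, and we think of $S(x)$ as the set of solutions to a problem with data $x$. We say that $S$ has a *continuous* (or *Lipschitzian*) *localization near* $(\bar x,\bar y)\in\operatorname{gph}S$ if, near this pair, $\operatorname{gph}S$ coincides with the graph of a continuous (or Lipschitzian) mapping defined on a whole neighborhood of $\bar x$. Such a localization asserts existence, uniqueness, and continuous dependence of solutions. The last two can often be obtained by subtracting two solutions and estimating the difference. Existence is a different matter, and this paper concerns when it follows from the other two.

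Differences of solutions are recorded by the *strict derivative*. Consider sequences $(x^\nu,y^\nu)$ and $(\tilde x^\nu,\tilde y^\nu)$ in $\operatorname{gph}S$ converging to $(\bar x,\bar y)$, and scalars $\tau^\nu\downarrow0$. The set $D_*S(\bar x|\bar y)(w)$ consists of all limits of $(\tilde y^\nu-y^\nu)/\tau^\nu$ obtained when $(\tilde x^\nu-x^\nu)/\tau^\nu\to w$. We say that $S$ satisfies the *uniform kernel condition* at $(\bar x,\bar y)$ if, for all such sequences,

$$\frac{\tilde x^\nu-x^\nu}{\tau^\nu}\to0\quad\Longrightarrow\quad\frac{\tilde y^\nu-y^\nu}{\tau^\nu}\to0.\tag{1}$$

In finite dimensions, (1) is equivalent to $D_*S(\bar x|\bar y)(0)=\{0\}$. Levy (2001) found a large class of multifunctions for which nothing more is needed. A matrix of bounded linear operators

$$A=\begin{bmatrix}0&A_2\\A_3&A_4\end{bmatrix}$$

is *kernel inverting* if $A_2$ and $A_3$ are invertible. The graph of $S$ is a *kernel inverting Lipschitzian manifold near* $(\bar x,\bar y)$ if it coincides near this pair with $A\operatorname{gph}F$, for such a matrix $A$ and a Lipschitzian mapping $F$ defined on an open set.

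**THEOREM 1.1 (LEVY 2001, THEOREM 1.2).** *Let $H$ be finite-dimensional, and let $\operatorname{gph}S$ be a kernel inverting Lipschitzian manifold near $(\bar x,\bar y)$. Then $S$ has a Lipschitzian localization near $(\bar x,\bar y)$ if and only if* (1) *holds.*

This result rests on the inverse mapping theorem of Kummer (1991), and so on Brouwer's theorem that a one-to-one continuous mapping of $\mathbb R^n$ into itself is open. Later refinements, such as Gfrerer and Outrata (2022) and Benko and Rockafellar (2024), are also finite-dimensional. So are the recent degree-theoretic results on the complementary question of when stable existence implies uniqueness (Ma and Sun 2025, Ouyang and Milzarek 2026).

The restriction is a real one. The shift $(u_1,u_2,\dots)\mapsto(0,u_1,u_2,\dots)$ is a linear isometry of $\ell^2$ onto a hyperplane, so its inverse satisfies every hypothesis of Theorem 1.1 except the one on dimension, and has no localization. The classical infinite-dimensional versions of Brouwer's theorem exclude the shift in one of three ways. They treat compact or condensing perturbations of the identity (Schauder 1929, Deimling 1985), monotone or accretive mappings (Minty 1962, Deimling 1985), or smooth Fredholm mappings of index zero (Tromba 1972). Results in Hilbert space for subdifferentials likewise obtain existence from local minimality or monotonicity (Drusvyatskiy et al. 2014, Garrido 2025), and inverse mapping theorems under weak differentiability assume that the derivatives are already invertible (Hamamdjiev and Zlateva 2026). A nonsmooth optimality system at a general stationary point need not have any of these properties.

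What an optimality system does have is symmetry. We call $F$ a *potential operator* if it is the Fréchet gradient of a real-valued function on an open subset of $H$, and we call $F$ *proper on* $B$ if $B\cap F^{-1}(K)$ is compact for every compact set $K$. Our main theorem says that symmetry can take the place of finite dimension.

**THEOREM 1.2.** *For a potential operator $F$ in a real Hilbert space that is Lipschitzian near $\bar u$, the following are equivalent*:

(a) *$F$ maps a neighborhood of $\bar u$ homeomorphically onto a neighborhood of $F(\bar u)$.*

(b) *$F$ is one-to-one and proper on some closed ball centered at $\bar u$.*

Condition (b) holds, for instance, if $\|u-u'\|\le\omega(\|F(u)-F(u')\|)$ near $\bar u$ for an arbitrary function $\omega$ with $\omega(s)\to\omega(0)=0$ as $s\downarrow 0$. For linear $F$, the theorem is the familiar fact that a self-adjoint operator which is bounded below in norm is onto. In the nonlinear case the potential may have infinitely many directions of ascent and of descent, and these may change from point to point. To our knowledge the theorem is new even when $\omega$ is linear.

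Neither half of (b) can be omitted. On $\ell^2$, the potential operator $(u_k)\mapsto(u_k/k)$ is one-to-one, the potential operator $(u_k)\mapsto(|u_1|,u_2,u_3,\dots)$ is proper, and neither is open. The first example also shows that (1) cannot be weakened to $D_*S(\bar x|\bar y)(0)=\{0\}$ in infinite dimensions. Nor does the theorem extend to all Banach spaces: if $Y$ is not reflexive, the derivative of $(a,a^*)\mapsto\langle a^*,a\rangle$ embeds $Y\times Y^*$ as a proper closed subspace of its dual.

We call $\operatorname{gph}S$ a *potential manifold near* $(\bar x,\bar y)$ if it is a kernel inverting Lipschitzian manifold there and $F$ can be taken to be a potential operator. For these multifunctions, Theorem 1.1 holds in every dimension, and it has a topological companion.

**THEOREM 1.3.** *Let $S:H\rightrightarrows H$ be a multifunction on a real Hilbert space, and let $\operatorname{gph}S$ be a potential manifold near $(\bar x,\bar y)$.*

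(i) *$S$ has a continuous localization near $(\bar x,\bar y)$ if and only if this pair has a neighborhood $W$ such that, for sequences $(x^\nu,y^\nu)$ in $W\cap\operatorname{gph}S$, convergence of $x^\nu$ implies convergence of $y^\nu$.*

(ii) *$S$ has a Lipschitzian localization near $(\bar x,\bar y)$ if and only if* (1) *holds.*

The Lipschitz assumption in Theorem 1.2 can also be traded against a rate for the inverse.

**THEOREM 1.4.** *Let $F$ be a potential operator in a real Hilbert space, and suppose that*

$$\|F(u)-F(u')\|\le\kappa\|u-u'\|^\alpha\quad\text{and}\quad\|u-u'\|\le\kappa\|F(u)-F(u')\|^\gamma\tag{2}$$

*for all $u,u'$ near $\bar u$, where $\alpha,\gamma\in(0,1]$ and $\alpha(1+\gamma)>1$. Then $F$ maps a neighborhood of $\bar u$ homeomorphically onto a neighborhood of $F(\bar u)$.*

Nirenberg (1974) asked whether a continuous mapping $F:H\to H$ with $\|F(u)-F(u')\|\ge\|u-u'\|$ must be onto when its range has nonempty interior. Positive answers under differentiability, approximation, or monotonicity hypotheses appear in Chang and Li (1982), Hernández and Nashed (1992), and Xiang (2013). Theorem 1.4 gives a positive answer for potential operators that are locally Hölder continuous with exponent greater than $1/2$, and it needs no assumption on the range (Corollary 2.2). We do not know whether the exponent $1/2$ is sharp, or whether Theorem 1.2 holds for potential operators that are merely continuous.

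In §2 we prove Theorems 1.2 and 1.4 by a minimization argument that uses no algebraic topology. In §3 we prove Theorem 1.3 and show that potential manifolds are common in optimization. The last two sections apply these results to parameterized variational conditions and to Karush-Kuhn-Tucker pairs.

**2. Potential operators and their gap functions.** To solve $F(u)=y$ for $F=\nabla f$, we cannot minimize $f-\langle y,\cdot\rangle$, since the solution may be a saddle point of infinite index. We minimize instead the amount by which this function exceeds its Moreau envelope. For $t>0$, put

$$\Phi(u,y,q):=f(u)-f(q)-\langle y,u-q\rangle-\frac{1}{2t}\|u-q\|^2,\qquad m(u,y):=\sup_{q\in H}\Phi(u,y,q).$$

The *gap function* $m$ is nonnegative, as the choice $q=u$ shows. When $F$ is Lipschitzian and $t$ is small, the supremum is attained at the point $q$ with $u-q=t(F(q)-y)$, and the gradient of $m$ in $u$ is $F(u)-F(q)$. At a minimizer of $m(\cdot,y)$, injectivity of $F$ therefore forces $u=q$, and hence $F(u)=y$. The proofs below carry out this argument without knowing in advance that a minimizer exists.

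Functions of this kind are modeled on the merit functions of Auchmuty (1989) and Fukushima (1992) for variational inequalities, whose stationary points are usually shown to be solutions by a monotonicity assumption. The passage from a failure of openness to a kernel direction is also reminiscent of the involutivity theorem of Kashiwara and Schapira (1990), which we do not use.

To treat the Lipschitzian and Hölderian cases together, we follow Devolder et al. (2014) in allowing an error $\epsilon\ge0$ in the quadratic estimate

$$|f(u+w)-f(u)-\langle F(u),w\rangle|\le\frac{1}{4t}\|w\|^2+\epsilon\qquad\text{for all }u,w\in H.\tag{3}$$

We define the *residual* $e:=F(q)-y-(u-q)/t$, and we call $q$ *admissible* for $(u,y)$ if $t\|e\|^2\le6\epsilon$.

**LEMMA 2.1.** *Let $f:H\to\mathbb R$ have gradient $F$ and satisfy* (3). *Then for all $u,y,q\in H$,*

$$\frac t3\|e\|^2-\epsilon\le m(u,y)-\Phi(u,y,q)\le t\|e\|^2+\epsilon,\tag{4}$$

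*and in particular*

$$\frac t3\|F(u)-y\|^2-\epsilon\le m(u,y)\le t\|F(u)-y\|^2+\epsilon.\tag{5}$$

*If $q$ is admissible for $(u,y)$, then for all $w\in H$,*

$$m(u+w,y)\le m(u,y)+\langle F(u)-F(q)-e,w\rangle+\frac1t\|w\|^2+8\epsilon.\tag{6}$$

*If moreover $\epsilon=0$, then for all $z\in H$,*

$$m(u,y+z)\le m(u,y)-\langle u-q,z\rangle+t\|z\|^2.\tag{7}$$

PROOF. Expanding the square gives

$$\Phi(u,y,q+h)-\Phi(u,y,q)=-\langle e,h\rangle-\frac1{2t}\|h\|^2-\big[f(q+h)-f(q)-\langle F(q),h\rangle\big].$$

By (3), this lies between $-\langle e,h\rangle-\frac{3}{4t}\|h\|^2-\epsilon$ and $-\langle e,h\rangle-\frac1{4t}\|h\|^2+\epsilon$. Taking suprema over $h$ gives (4), and the choice $q=u$ gives (5).

Another application of (3) shows that

$$\Phi(u+w,y,q)\le\Phi(u,y,q)+\langle F(u)-F(q)+e,w\rangle+\epsilon.$$

The residual at $(u+w,y,q)$ is $e-w/t$, so (4) yields

$$m(u+w,y)\le\Phi(u+w,y,q)+t\|e\|^2-2\langle e,w\rangle+\frac1t\|w\|^2+\epsilon.$$

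These two inequalities give (6), since $\Phi\le m$ and $t\|e\|^2\le6\epsilon$. Finally, if $\epsilon=0$, then $e=0$ and the residual at $(u,y+z,q)$ is $-z$. Since $\Phi(u,y+z,q)=\Phi(u,y,q)-\langle u-q,z\rangle$, the upper bound in (4) gives (7). □

The next lemma says that $F$ nearly takes the same value at an approximate minimizer of the gap function and at an admissible point. We write $\mathbb B_R$ for the closed ball of radius $R$ about the origin, and we put

$$c(y):=\inf\{m(u,y):u\in\mathbb B_{R/2}\}.$$

**LEMMA 2.2.** *In the setting of Lemma* 2.1, *suppose that $F(0)=0$, that $\|F\|\le b$ on $H$, and that $\|F(u)\|\ge\rho>0$ whenever $R/4\le\|u\|\le R/2$. Suppose also that*

$$6bt\le R,\qquad\epsilon\le t\rho^2/100,\qquad0\le\eta\le t\rho^2/100,\qquad\|y\|<\rho/3.$$

*If $u\in\mathbb B_{R/2}$ satisfies $m(u,y)\le c(y)+\eta$, and $q$ is admissible for $(u,y)$, then $q\in\mathbb B_R$ and*

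$$\|F(u)-F(q)\|\le9\sqrt{(\eta+\epsilon)/t}.\tag{8}$$

PROOF. By (5) we have $m(u,y)\le m(0,y)+\eta\le t\rho^2/9+\epsilon+\eta$. If $\|u\|\ge R/4$, then (5) would also give $m(u,y)\ge4t\rho^2/27-\epsilon$. This is impossible because $2\epsilon+\eta<t\rho^2/27$. Thus $\|u\|<R/4$.

Admissibility gives $\|e\|<\rho/3$, and $\rho\le b$. Hence $\|u-q\|=t\|F(q)-y-e\|\le2bt\le R/3$, so $q\in\mathbb B_R$.

The vector $v:=F(u)-F(q)-e$ has norm at most $3b$, so $w:=-tv/2$ has norm at most $R/4$. Therefore $u+w\in\mathbb B_{R/2}$, and (6) gives

$$c(y)\le m(u+w,y)\le c(y)+\eta-\frac t4\|v\|^2+8\epsilon.$$

It follows that $\|F(u)-F(q)\|\le\|v\|+\|e\|\le2\sqrt{(\eta+8\epsilon)/t}+\sqrt{6\epsilon/t}$, which implies (8). □

We need two further facts. First, a continuous mapping $F$ is one-to-one and proper on a closed ball $B$ if and only if

$$\text{every sequence }u^\nu\text{ in }B\text{ for which }F(u^\nu)\text{ converges is itself convergent.}\tag{9}$$

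Indeed, properness gives cluster points to every subsequence of such a sequence, and injectivity makes them all equal. Conversely, (9) clearly implies properness, and it implies injectivity when applied to sequences alternating between two points. Under (9), the set $F(B)$ is closed and the inverse of $F|_B$ is continuous on it. Condition (9) passes to smaller closed balls.

Second, we use the density theorem for proximal subgradients (Clarke et al. 1998, Chapter 1, Theorem 3.1). For a continuous function $c:H\to\mathbb R$, it provides a dense set of points $y$ at which there are $\zeta\in H$ and $\sigma,\delta>0$ with

$$c(y+z)\ge c(y)+\langle\zeta,z\rangle-\sigma\|z\|^2\qquad\text{whenever }\|z\|\le\delta.\tag{10}$$

The use of such a point to force convergence along minimizing sequences goes back to Ekeland and Lebourg (1976).

PROOF OF THEOREM 1.2. Suppose (a) holds, and let $V$ be a closed ball about $F(\bar u)$ on which the local inverse is defined. Then (9) holds on every small closed ball $B$ about $\bar u$ with $F(B)\subseteq V$, and this gives (b).

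Now suppose (b) holds. After a translation and the subtraction of a linear function from the potential $f$, we may assume that $\bar u=0$ and $F(0)=0$. Choose $R$ so that $F$ is Lipschitzian on $\mathbb B_{3R}$ and satisfies (9) on $\mathbb B_R$. We multiply $f$ by $\chi(\|u\|^2)$, where $\chi$ is smooth, equals one on $[0,R^2]$, and vanishes on $[4R^2,\infty)$. This leaves $F$ unchanged on $\mathbb B_R$, and it allows us to assume that $F$ is defined on all of $H$, with a bound $b$ and a Lipschitz constant $\ell$. Since the inverse of $F|_{\mathbb B_R}$ is continuous at $0$, there is a number $\rho>0$ as in Lemma 2.2.

Fix $t>0$ with $2\ell t\le1$ and $6bt\le R$. Then (3) holds with $\epsilon=0$. The mapping $q\mapsto u-t(F(q)-y)$ is a contraction, so each pair $(u,y)$ has an admissible point $q$, which satisfies

$$u-q=t\big(F(q)-y\big).\tag{11}$$

In particular $\|u-q\|\le t(b+\|y\|)$. Thus (7) shows that $m(u,\cdot)$ is locally Lipschitzian uniformly in $u$, and so $c$ is continuous.

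Consider any $y$ with $\|y\|<\rho/3$ at which (10) holds. Choose $u^\nu\in\mathbb B_{R/2}$ with $\eta^\nu:=m(u^\nu,y)-c(y)\to0$, and let $q^\nu$ be admissible for $(u^\nu,y)$. By Lemma 2.2, we have $q^\nu\in\mathbb B_R$ for large $\nu$, and

$$F(u^\nu)-F(q^\nu)\to0.\tag{12}$$

Since $c(y+z)\le m(u^\nu,y+z)$, the inequalities (7) and (10) combine to give

$$\langle\zeta+u^\nu-q^\nu,z\rangle\le\eta^\nu+(\sigma+t)\|z\|^2\qquad\text{whenever }\|z\|\le\delta.$$

Hence $\|\zeta+u^\nu-q^\nu\|\le\eta^\nu/s+(\sigma+t)s$ for every $s\in(0,\delta]$, and therefore $u^\nu-q^\nu\to-\zeta$.

By (11) and (12), both $F(q^\nu)$ and $F(u^\nu)$ converge to $y-\zeta/t$. Applying (9) to the interlaced sequence $u^\nu,q^\nu,u^{\nu+1},q^{\nu+1},\dots$, we find that $u^\nu$ and $q^\nu$ converge to the same point $u\in\mathbb B_R$. It follows that $\zeta=0$ and $F(u)=y$.

The closed set $F(\mathbb B_R)$ thus contains a dense subset of $\mathbb B_{\rho/3}$, and so it contains all of this ball. Since $F$ is a homeomorphism of $\mathbb B_R$ onto $F(\mathbb B_R)$, we have (a). □

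PROOF OF THEOREM 1.4. The second inequality in (2) implies (9) on small balls, so the case $\alpha=1$ is covered by Theorem 1.2. Let $\alpha<1$. We normalize and cut off as in the preceding proof. Then $F$ is bounded by $b$ and is $\alpha$-Hölder on $H$ with some constant $\kappa'$, the second inequality in (2) holds on $\mathbb B_R$, and there is a number $\rho>0$ as in Lemma 2.2.

The left side of (3) is at most $\kappa'\|w\|^{1+\alpha}$. This is at most $\|w\|^2/(4t)$ when $\|w\|\ge(4\kappa't)^{1/(1-\alpha)}$. Hence (3) holds for every $t>0$ with

$$\epsilon:=\kappa'(4\kappa't)^{(1+\alpha)/(1-\alpha)}.$$

The number $\delta:=\sqrt{\epsilon/t}$ is a constant multiple of $t^{\alpha/(1-\alpha)}$. Since $\alpha\gamma>1-\alpha$, both $\delta$ and $\delta^\gamma/t$ tend to zero as $t\downarrow0$.

Fix $y$ with $\|y\|<\rho/3$. For small $t$, choose $u\in\mathbb B_{R/2}$ with $m(u,y)\le c(y)+\epsilon$, and choose $q$ with $m(u,y)-\Phi(u,y,q)\le\epsilon$. By (4), the point $q$ is admissible. Lemma 2.2 with $\eta=\epsilon$ gives $q\in\mathbb B_R$ and $\|F(u)-F(q)\|\le13\delta$. Consequently

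$$\|F(q)-y\|\le\frac{\|u-q\|}{t}+\|e\|\le\frac{\kappa(13\delta)^\gamma}{t}+3\delta.$$

Letting $t\downarrow0$, we see that $y$ belongs to the closed set $F(\mathbb B_R)$, and we conclude as before. □

Both theorems have global consequences.

**COROLLARY 2.1.** *A locally Lipschitzian potential operator $F:H\to H$ is a homeomorphism of $H$ onto $H$ if and only if it is proper and locally one-to-one.*

PROOF. Necessity is clear. For sufficiency, Theorem 1.2 applies at every point and to arbitrarily small balls, so $F$ is an open mapping and a local homeomorphism. A proper local homeomorphism between Banach spaces is a homeomorphism onto (Banach and Mazur 1934). □

**COROLLARY 2.2.** *Let $F:H\to H$ be a potential operator that is locally Hölder continuous with exponent greater than $1/2$. If $\|F(u)-F(u')\|\ge\|u-u'\|$ for all $u,u'\in H$, then $F$ is a homeomorphism of $H$ onto $H$.*

PROOF. The inequality shows that $F$ has closed range and a continuous inverse. The range is open by Theorem 1.4 with $\gamma=1$, so it is all of $H$. □

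**3. Potential manifolds and conservative multifunctions.** We first record that the uniform kernel condition is an a priori estimate, which asserts nothing about existence.

**LEMMA 3.1.** *A multifunction $S$ between normed spaces satisfies* (1) *at $(\bar x,\bar y)$ if and only if there are a neighborhood $W$ of this pair and a constant $\kappa$ such that*

$$\|y-y'\|\le\kappa\|x-x'\|\qquad\text{for all }(x,y),(x',y')\in W\cap\operatorname{gph}S.\tag{13}$$

PROOF. Clearly (13) implies (1). If (13) fails for every $W$ and $\kappa$, there are two sequences in $\operatorname{gph}S$ converging to $(\bar x,\bar y)$ with $\|\tilde y^\nu-y^\nu\|>\nu\|\tilde x^\nu-x^\nu\|$. Then (1) fails along a subsequence for $\tau^\nu:=\|\tilde y^\nu-y^\nu\|$. □

The next proof uses the observation of Levy (2001, Lemma 2.2) that a kernel inverting matrix expresses $S$ through the inverse of $F$.

PROOF OF THEOREM 1.3. Necessity in (i) follows by taking $W$ to be a small closed neighborhood. For sufficiency, note that near $(\bar x,\bar y)$ the graph of $S$ consists of the pairs

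$$(x,y)=\big(A_2F(u),\,A_3u+A_4F(u)\big).$$

Let $\bar u$ correspond to $(\bar x,\bar y)$, and let $B$ be a closed ball about $\bar u$ so small that these pairs lie in $W\cap\operatorname{gph}S$ for $u\in B$. If $u^\nu\in B$ and $F(u^\nu)$ converges, then $x^\nu$ converges. Hence $y^\nu$ converges, and so does $u^\nu=A_3^{-1}(y^\nu-A_4F(u^\nu))$.

Thus (9) holds, and by Theorem 1.2 the operator $F$ has a continuous local inverse $F^{-1}$ defined on a neighborhood of $F(\bar u)$. The mapping

$$s(x):=A_3F^{-1}(A_2^{-1}x)+A_4A_2^{-1}x$$

is then defined and continuous near $\bar x$, with $s(\bar x)=\bar y$ and $s(x)\in S(x)$. The hypothesis, applied to alternating sequences, shows that $W\cap\operatorname{gph}S$ contains at most one pair over each $x$. So $s$ is a continuous localization of $S$.

In (ii), necessity follows from Lemma 3.1. Conversely, (13) and the completeness of $H$ imply the condition in (i), and the resulting localization is Lipschitzian by (13). □

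We now give a way to recognize potential manifolds. A multifunction $T:H\rightrightarrows H$ is *conservative near* $(\bar x,\bar y)\in\operatorname{gph}T$ if there are a constant $\beta$ and a real-valued function $\theta$ such that

$$|\theta(x',y')-\theta(x,y)-\langle y,x'-x\rangle|\le\beta\big(\|x'-x\|^2+\|y'-y\|^2\big)\tag{14}$$

for all $(x,y)$ and $(x',y')$ in $\operatorname{gph}T$ near $(\bar x,\bar y)$.

Let $J$ be a bounded self-adjoint operator with $J^2=I$. We say that $T$ is *$J$-max hypomonotone near* $(\bar x,\bar y)$ if, for some $r\ge0$, the graph of $JT+rI$ coincides near $(\bar x,J\bar y+r\bar x)$ with the graph of a maximal monotone multifunction $M$. For $J=I$ this is the max hypomonotonicity used by Levy (2001). The operator $J$ allows for the change of sign between primal and dual variables. The property says nothing about definiteness, since every Lipschitzian mapping has it.

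We use the theorem of Minty (1962) in the following form. If $M$ is maximal monotone, $\lambda>0$ and $\lambda r<1$, then

$$\pi(x,v):=(1-\lambda r)x+\lambda v\tag{15}$$

maps $\operatorname{gph}M$ one-to-one onto $H$, with a Lipschitzian inverse.

**THEOREM 3.1.** *If $T$ is conservative and $J$-max hypomonotone near $(\bar x,\bar y)$, then $\operatorname{gph}T^{-1}$ is a potential manifold near $(\bar y,\bar x)$.*

PROOF. Write $\pi^{-1}(u)=(x(u),v(u))$, and define the Lipschitzian mapping $F(u):=J(v(u)-rx(u))$. Then $u=x(u)+\lambda JF(u)$, and near $(\bar x,\bar y)$ the graph of $T$ consists of the pairs $(x(u),F(u))$. Hence $\operatorname{gph}T^{-1}$ coincides near $(\bar y,\bar x)$ with $A\operatorname{gph}F$ for

$$A=\begin{bmatrix}0&I\\I&-\lambda J\end{bmatrix}.$$

For $u$ near $\bar x+\lambda J\bar y$, put $\varphi(u):=\theta(x(u),F(u))+\frac\lambda2\langle JF(u),F(u)\rangle$. Let $(x,y)$ and $(x',y')$ be the pairs corresponding to $u$ and $u'$. Since $J$ is self-adjoint,

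$$\varphi(u')-\varphi(u)-\langle y,u'-u\rangle=\big[\theta(x',y')-\theta(x,y)-\langle y,x'-x\rangle\big]+\frac\lambda2\langle J(y'-y),y'-y\rangle.$$

By (14), the right side is $O(\|u'-u\|^2)$. Therefore $F=\nabla\varphi$. □

For a lower semicontinuous function $f:H\to\mathbb R\cup\{\infty\}$, let $\partial f$ denote the limiting proximal subdifferential. If $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar y\in\partial f(\bar x)$, in the sense of Poliquin and Rockafellar (1996), then there are $r\ge0$ and $\delta>0$ such that

$$f(x')\ge f(x)+\langle y,x'-x\rangle-\frac r2\|x'-x\|^2\tag{16}$$

whenever $y\in\partial f(x)$ and $\|x-\bar x\|,\|x'-\bar x\|,\|y-\bar y\|\le\delta$. Inequality (16) is all that we use, and convex functions satisfy it with $r=0$. The hypomonotonicity assertion in part (a) below is essentially due to Poliquin and Rockafellar (1996) and, in Hilbert space, to Bernard and Thibault (2005). We include the short proof.

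**LEMMA 3.2.** *Each of the following multifunctions is conservative and $J$-max hypomonotone, for a suitable $J$, near the indicated pair*:

(a) *$\partial f$ near $(\bar x,\bar y)$, if $f$ is lower semicontinuous and satisfies* (16). *Here $J=I$.*

(b) *Any self-adjoint linear operator $\mathcal A$, bounded or not, near any pair in its graph.*

(c) *$(x_1,x_2)\mapsto T_1(x_1)\times(-T_2(x_2))$ near $((\bar x_1,\bar x_2),(\bar y_1,-\bar y_2))$, if each $T_i$ has both properties near $(\bar x_i,\bar y_i)$ with $J=I$.*

(d) *$T+\nabla g$ near $(\bar x,\bar y+\nabla g(\bar x))$, if $T$ has both properties near $(\bar x,\bar y)$ and $\nabla g$ is Lipschitzian near $\bar x$.*

PROOF. (a) We may assume that $\bar x=\bar y=0$ and $f(0)=0$. Let $T_0$ have graph $\operatorname{gph}\partial f\cap(\mathbb B_\delta\times\mathbb B_\delta)$. Applying (16) in both orders to two pairs in this graph gives

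$$-\frac r2\|x'-x\|^2\le f(x')-f(x)-\langle y,x'-x\rangle\le\langle y'-y,x'-x\rangle+\frac r2\|x'-x\|^2.$$

So (14) holds with $\theta(x,y)=f(x)$, and $T_0+rI$ is monotone. Let $M$ be a maximal monotone extension of $T_0+rI$, and fix $\lambda>0$ with $\lambda r\le1/2$.

On $\mathbb B_\delta$ we have $f(x)\ge-\frac r2\|x\|^2$. A proper lower semicontinuous function that is bounded below has a proximal point at a dense set of centers (Clarke et al. 1998, Chapter 1, Theorems 3.1 and 5.1). Thus, for a dense set of $u\in H$, the function $f(x)+\|x-u\|^2/(2\lambda)$ attains its minimum over $\mathbb B_\delta$. Comparison with $x=0$ shows that a minimizer satisfies $\|x\|\le4\|u\|$. For small $u$, therefore, $y:=(u-x)/\lambda$ is a proximal subgradient of $f$ at $x$, the pair $(x,y)$ lies in $\operatorname{gph}T_0$, and $\pi(x,y+rx)=u$.

By Minty's theorem, $\operatorname{gph}(T_0+rI)$ is then dense in $\operatorname{gph}M$ near the origin. It is also closed there: lower semicontinuity preserves (16) under limits of pairs $(x,y)$, and (16) makes $y$ a proximal subgradient when $\|x\|<\delta$. So the two graphs coincide near the origin.

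(b) Take $\theta(x,y)=\frac12\langle x,y\rangle$. The expression inside the absolute value in (14) is then $\frac12\langle x'-x,y'-y\rangle$. Let $J$ be the spectral projection of $\mathcal A$ for $[0,\infty)$ minus the one for $(-\infty,0)$. Then $J\mathcal A=|\mathcal A|$ is maximal monotone.

(c) Take the difference of the two functions $\theta$, the operator $J=\operatorname{diag}(I,-I)$, and the larger of the two constants $r$.

(d) Adding $g(x)$ to $\theta(x,y)$ gives (14) for the sum. After a cutoff, we may assume that $\nabla g$ has Lipschitz constant $\ell$ on $H$. Then $J\nabla g+\ell I$ is monotone, continuous and everywhere defined, so its sum with $M$ is maximal monotone. □

Theorems 1.3 and 3.1 and Lemmas 3.1 and 3.2 together give our Lipschitzian inverse mapping theorem.

**COROLLARY 3.1.** *Let $T$ be conservative and $J$-max hypomonotone near $(\bar x,\bar y)$. In particular, $T$ may be the subdifferential of a lower semicontinuous function on $H$ that is prox-regular and subdifferentially continuous at $\bar x$ for $\bar y$. Then the following are equivalent*:

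(a) *$T^{-1}$ has a Lipschitzian localization near $(\bar y,\bar x)$.*

(b) *For some $\kappa$, one has $\|x-x'\|\le\kappa\|y-y'\|$ for all $(x,y),(x',y')\in\operatorname{gph}T$ near $(\bar x,\bar y)$.*

The shift is max hypomonotone, so the inverse mapping theorem of Levy (2001, Theorem 1.3) is false in Hilbert space. Corollary 3.1 shows that its consequence for subdifferentials (Levy 2001, Corollary 3.2) remains true when the kernel condition is read as (1). There is also a global statement, in which no rate is required.

**COROLLARY 3.2.** *Let $T$ have a nonempty closed graph, near each pair of which it is conservative and $J$-max hypomonotone for some $J$. Suppose that $x^\nu$ converges whenever $y^\nu\in T(x^\nu)$ and $y^\nu$ converges. Then $T^{-1}$ is single-valued and continuous on all of $H$.*

PROOF. The hypotheses show that $T^{-1}$ is single-valued and continuous on its domain, and that this domain is closed. The domain is open by Theorems 3.1 and 1.3(i). □

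For example, consider $\mathcal Ax+\nabla g(x)=y$, with $\mathcal A$ self-adjoint and $\nabla g$ locally Lipschitzian on $H$. If solutions are unique and depend uniformly continuously on $y$ whenever they exist, then they exist for every $y$. No assumption on the spectrum of $\mathcal A$ is needed.

**4. Applications to solution multifunctions.** We turn to the solution multifunction of a variational condition,

$$S(z,p):=\{x\in H:z\in G(x,p)+N(x)\},\tag{17}$$

where $p$ belongs to a Banach space. Fix $\bar x\in S(\bar z,\bar p)$, and put $\bar\xi:=\bar z-G(\bar x,\bar p)$. We make the following assumptions.

(A1) Near $(\bar x,\bar p)$, the mapping $G$ is Lipschitzian and Fréchet differentiable in $x$, and $\nabla_xG$ is continuous in the operator norm.

(A2) The operator $Q:=\nabla_xG(\bar x,\bar p)$ is self-adjoint.

(A3) $N$ is conservative and $J$-max hypomonotone near $(\bar x,\bar\xi)$.

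The *linearization* of $S$ is the multifunction

$$L_S(z):=\{x\in H:z\in G(\bar x,\bar p)+Q(x-\bar x)+N(x)\}.$$

**THEOREM 4.1.** *Under* (A1)–(A3), *the following are equivalent*:

(a) *$S$ has a Lipschitzian localization near $((\bar z,\bar p),\bar x)$.*

(b) *$S$ satisfies the uniform kernel condition at $((\bar z,\bar p),\bar x)$.*

(c) *$L_S$ satisfies the uniform kernel condition at $(\bar z,\bar x)$.*

(d) *$L_S$ has a Lipschitzian localization near $(\bar z,\bar x)$.*

(e) *For some $\kappa$, one has $\|x-x'\|\le\kappa\|Q(x-x')+\xi-\xi'\|$ for all $(x,\xi),(x',\xi')\in\operatorname{gph}N$ near $(\bar x,\bar\xi)$.*

PROOF. Lemma 3.1 gives (a) ⇒ (b) and (c) ⇔ (e). Put $E(x,p):=G(x,p)-G(\bar x,\bar p)-Q(x-\bar x)$, so that

$$x\in S(z,p)\iff x\in L_S\big(z-E(x,p)\big).\tag{18}$$

By (A1), the Lipschitz constant of $E$ in $x$ is as small as we like on a small enough neighborhood of $(\bar x,\bar p)$.

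Suppose (b) holds, with constant $\kappa$ in (13). For pairs $(z,x)$ and $(z',x')$ in $\operatorname{gph}L_S$ near $(\bar z,\bar x)$, the equivalence (18) gives

$$\|x-x'\|\le\kappa\|z-z'+E(x,\bar p)-E(x',\bar p)\|\le\kappa\|z-z'\|+\tfrac12\|x-x'\|.$$

This proves (c).

By (A2), the affine part of $L_S^{-1}$ is a potential operator. Hence Lemma 3.2(d) and Corollary 3.1 give (c) ⇒ (d).

The implication (d) ⇒ (a) is the contraction argument of Robinson (1980). Let $s$ be the localization in (d). By (18), near the base point the elements of $S(z,p)$ are the fixed points of $x\mapsto s(z-E(x,p))$. For $(z,p)$ near $(\bar z,\bar p)$, this mapping sends a fixed small ball about $\bar x$ into itself with Lipschitz constant at most $1/2$. It is Lipschitzian in $(z,p)$, and therefore so is its unique fixed point. □

Property (d) is Robinson's strong regularity. Verifying it ordinarily requires a proof that the linearized problem is solvable for all nearby data. Under (A1)–(A3), Theorem 4.1 removes that step.

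The theorem applies in particular to the stationary points of the problems

$$\text{minimize}\quad g_0(x,p)-\langle z,x\rangle+f(x)\quad\text{over all }x\in H,$$

where $g_0$ is twice continuously differentiable, and $f$ is lower semicontinuous, prox-regular and subdifferentially continuous at $\bar x$ for $\bar\xi$. Here $G=\nabla_xg_0$ and $N=\partial f$. The stationary point $\bar x$ need not be a local minimizer, and $Q$ may have an infinite-dimensional negative subspace.

**5. Karush-Kuhn-Tucker pairs.** Let $X$ and $Y$ be real Hilbert spaces, and let $C\subseteq X$ and $K\subseteq Y$ be closed convex sets. For a real-valued function $g_0$ and a $Y$-valued mapping $g$, both twice continuously differentiable, consider the problems

$$\text{minimize}\quad g_0(x,p)-\langle v,x\rangle\quad\text{over all }x\in C\text{ with }g(x,p)+u\in K.\tag{19}$$

In terms of the Lagrangian $L(x,y,p):=g_0(x,p)+\langle y,g(x,p)\rangle$ and the normal cone mappings $N_C$ and $N_K$, the Karush-Kuhn-Tucker conditions are

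$$v\in\nabla_xL(x,y,p)+N_C(x),\qquad y\in N_K\big(g(x,p)+u\big).\tag{20}$$

The inverse of $N_K$ is the subdifferential of the support function $\sigma_K$. We can therefore write (20) as

$$(v,-u)\in\nabla_{(x,y)}L(x,y,p)+N_C(x)\times\big(-\partial\sigma_K(y)\big).$$

The second row is usually multiplied by $-1$ to make the multivalued part monotone. We keep the present sign because it preserves symmetry. The derivative of the single-valued part is then the Hessian of $L$, so (A1) and (A2) hold. Parts (a) and (c) of Lemma 3.2 give (A3). Condition (e) of Theorem 4.1 now yields the following characterization.

**COROLLARY 5.1.** *Let $(\bar x,\bar y)$ satisfy* (20) *for the parameters $(\bar v,\bar u,\bar p)$, and put*

$$B:=\nabla_xg(\bar x,\bar p),\qquad\bar\xi:=\bar v-\nabla_xL(\bar x,\bar y,\bar p),\qquad\bar\eta:=g(\bar x,\bar p)+\bar u.$$

*The multifunction assigning to $(v,u,p)$ the pairs $(x,y)$ that satisfy* (20) *has a Lipschitzian localization near $((\bar v,\bar u,\bar p),(\bar x,\bar y))$ if and only if there is a constant $\kappa$ such that*

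$$\begin{aligned}\|x-x'\|+\|y-y'\|\le\kappa\Big(&\big\|\nabla^2_{xx}L(\bar x,\bar y,\bar p)(x-x')+B^*(y-y')+\xi-\xi'\big\|\\&+\big\|B(x-x')-(\eta-\eta')\big\|\Big)\end{aligned}$$

*for all $(x,\xi),(x',\xi')\in\operatorname{gph}N_C$ near $(\bar x,\bar\xi)$ and all $(\eta,y),(\eta',y')\in\operatorname{gph}N_K$ near $(\bar\eta,\bar y)$.*

For finitely many inequality constraints in $\mathbb R^n$, this is the criterion of Levy (2001, Corollary 5.1) in the form of an estimate. In Hilbert space, no constraint qualification, second-order sufficient condition, or local optimality is assumed, and $C$ and $K$ may be nonpolyhedral and have empty interior. The estimate compares only pairs that are already given in the two normal cone graphs. It nevertheless guarantees that every problem (19) with nearby parameters is feasible and has exactly one Karush-Kuhn-Tucker pair near $(\bar x,\bar y)$.
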